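# The Exact Price of Bounded Recovery in Evacuation Planning with Buses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage model of Goerigk, Deghdak and T'Kindt, a bus schedule is fixed in advance and modified once the true data of an evacuation are known. We determine how much evacuation time is lost, in the worst case, if the number of modifications must not grow with the number of evacuees.

Suppose that a scenario affects at most $k$ busloads and shelter places, that it limits the number of buses in use to a value between $m$ and $n\ge 2$, and that one deadline applies to both stages. We give an explicit number $\gamma(m,n)$ such that $\gamma(m,n)$ times the worst-case evacuation time under perfect information can always be met with $O(T(k+n))$ modifications, where $T$ is the number of shelters. For every smaller factor, the number of modifications can be linear in the number of evacuees. For a fixed fleet, the factor is $6/5$ for two buses and tends to $2/W(e^2)\approx 1.2844$, where $W$ is the Lambert function. If $k$ is not known in advance, the optimal factor for large fixed fleets is a strictly larger constant, numerically about $1.298$.

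## 1 Introduction

People without a car depend on buses when a region is evacuated [Bis11]. Schedules for these buses are prepared from estimates, and they can be revised only to a limited extent during the emergency. Recoverable robustness [LLMS09] is designed for such situations. Goerigk, Deghdak and T'Kindt [GDT13] applied it to bus evacuation with two criteria: the evacuation time, and the number of schedule entries that must be changed in the worst scenario. They solve the resulting program by generating scenarios, and study the conflict between the criteria on instances from Kaiserslautern.

Here we ask how severe this conflict can be. How much later must the deadline be, compared with a planner who knows the scenario, so that a limited disturbance can be repaired by a limited number of changes, however many people are evacuated?

The closest earlier results concern online scheduling on a fixed number of identical machines. Englert, Özmen and Westermann [EÖW14] and Albers and Hellwig [AH17] allow a constant number of jobs per machine to be buffered or reassigned, respectively. Without a known deadline, their optimal ratios are $4/3$ for two machines and about $1.4659$ in the limit. These ratios carry over to our question if there is one shelter, the fleet is fixed, and scenarios only add busloads. In bin stretching [AR01] the deadline is known but nothing may be reassigned, and no deterministic algorithm beats $4/3$. For bin packing with a constant number of moves per update, the optimal asymptotic ratio is about $1.3871$ [BBGR08, GGKW17].

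If the volume of the reassigned jobs is bounded instead of their number, the ratio $1+\varepsilon$ is possible [SSS09], with a migration factor that must be exponential in $1/\varepsilon$ [Exp26]. An unknown number of machines is studied in [SZ19], where the jobs are known. None of these models includes the choice of a capacitated shelter.

**Contributions and overview.** We determine the optimal factor for every range of fleet sizes, when demands, capacities, travel times and the fleet are uncertain together. Sections 2 and 3 describe the model. We use a common deadline for both stages, and count a busload as affected whenever a travel time from its collection point changes. In Section 4 we define the factor $\gamma(m,n)$ and show that it is necessary (Theorem 6). In Section 5 we show that it is sufficient (Theorem 9), by a construction that generates no scenarios. Section 6 gives the optimal factor for large fixed fleets when the size of the disturbance is unknown (Theorem 12). Section 7 lists open questions.

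Several ideas come from earlier work. Loading machines unevenly along a harmonic profile and releasing the longest jobs is due to [EÖW14, AH17]. Treating the long items of one bin as a single item appears in [GGKW17]. The main new step is Lemma 7, which finds a best possible profile for a given deadline, valid for all fleet sizes at once.

## 2 The Bus Evacuation Problem

We write $[N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$. Collection point $i\in[S]$ holds $l_i\in\mathbb N$ busloads of evacuees, and shelter $j\in[T]$ has room for $u_j\in\mathbb N$ busloads. A trip from $i$ to $j$, including the return to the city, has duration $d_{ij}\ge0$. At most $B$ buses may be used. We call $\xi=(l,u,d,B)$ a *scenario*, and put $\mu=\min\{S,T\}$.

A *schedule* is a binary vector $x$, where $x_{ijrb}=1$ means that bus $b$ drives from $i$ to $j$ in round $r$. In each round a bus makes one trip or none. The number of rounds is at least the total number of busloads in every scenario considered.

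A schedule is *feasible* for $\xi$ if it uses at most $B$ buses and contains a set of loaded trips of which exactly $l_i$ leave each point $i$ and at most $u_j$ reach each shelter $j$. Its *evacuation time* is
$$\max_b\ \sum_{i,j,r}d_{ij}x_{ijrb}.$$
The smallest evacuation time of a feasible schedule is $\mathrm{OPT}(\xi)$.

As in [GDT13], the planner chooses which buses stay idle, and a schedule may contain additional empty trips. Our constructions use no empty trips, while our lower bounds allow them.

## 3 Data Uncertainty and Bounded Recovery

### 3.1 The Size of a Disturbance

An *uncertainty set* $\mathcal U$ is any finite set of scenarios containing a nominal scenario $\hat\xi=(\hat l,\hat u,\hat d,\hat B)$. Its *fleet range* is $(m,n)$, where $m$ and $n$ are the smallest and the largest value of $B$ in $\mathcal U$. The buses are numbered $1,\dots,n$.

For a scenario $\xi$, let $I$ be the set of collection points $i$ with $d_{ij}=\hat d_{ij}$ for all $j$. The *deviation* of $\xi$ is
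$$\delta(\xi)=\sum_{i\in I}|l_i-\hat l_i|+\sum_{i\notin I}(l_i+\hat l_i)+\sum_{j}|u_j-\hat u_j|.\tag{1}$$
It counts the affected busloads and shelter places. The length of a delay and the change in fleet size do not enter. The *radius* of $\mathcal U$ is the largest deviation of its scenarios.

### 3.2 Recoverable Schedules

The recovery distance between two schedules is $\Delta(x,x')=\sum_{i,j,r,b}|x_{ijrb}-x'_{ijrb}|$.

**Definition 1.** A schedule $x$ is *$(C,\Delta)$-recoverable* if it is feasible for $\hat\xi$ with evacuation time at most $C$, and every $\xi\in\mathcal U$ has a feasible schedule $x^\xi$ with evacuation time at most $C$ and $\Delta(x,x^\xi)\le\Delta$.

This is problem $RP(\mathcal U)$ of [GDT13] with $C^{\rm nom}_{\max}=C^{\rm wc}_{\max}=C$. With unlimited recovery, the earliest possible deadline is
$$C^*=\max_{\xi\in\mathcal U}\mathrm{OPT}(\xi).$$
We assume $0<C^*<\infty$.

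**Example 2.** There are two buses, one shelter, and a large even number of equal trips with total duration 4. Two further trips have nominal duration 0. In one scenario, one of them takes 5. In another, both take 3. Thus $C^*=5$.

The nominal optimum divides the small trips evenly. If it keeps them in place, it needs time 7 in the first scenario. Dividing them in the ratio $1:3$ gives time 6 in both scenarios. The proof of Theorem 6 shows that any deadline below 6 requires moving a constant fraction of all trips.

## 4 The Price of Bounded Recovery

### 4.1 The Threshold

For a positive integer $q$ and $t\ge 1/2$, let
$$\rho_q(t)=\frac1q\sum_{j=1}^q\min\Big\{1,\frac{qt}{j}\Big\}-t.$$

**Lemma 3.** *The function $\rho_q$ is continuous and nonincreasing on $[1/2,\infty)$. For $t\in[1/2,1]$:*

1. $0\le\rho_q(t)\le1-t$;
2. $\rho_q(t)\le\rho_{q+1}(t)$;
3. $t\ln(1/t)-1/q\le\rho_q(t)\le t\ln(1/t)$.

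*Proof.* The function is continuous and piecewise linear, with slope $\sum_{qt<j\le q}1/j-1$. The sum has at most $\lceil q/2\rceil$ terms, each at most $1/\lceil q/2\rceil$. Hence the slope is nonpositive.

Statement 1 follows from $t\le\min\{1,qt/j\}\le1$. For statement 3, observe that $\rho_q(t)+t$ is a right Riemann sum of the nonincreasing function $y\mapsto\min\{1,t/y\}$ on $[0,1]$, whose integral is $t+t\ln(1/t)$.

Statement 2 is clear for $t=1$. Otherwise, put $p=\lfloor(q+1)t\rfloor\in[q]$ and $H=\sum_{j=p+1}^q1/j$. Then
$$\rho_{q+1}(t)+t=\frac{p+t}{q+1}+tH,\qquad \rho_q(t)+t\le\frac{p-1}{q}+\min\Big\{\frac1q,\frac tp\Big\}+tH.$$
If $t\ge p/q$, the claim follows from $(p+t)/(q+1)\ge p/q$. If $t<p/q$, it follows from
$$\frac{p+t}{q+1}-\frac{p-1}{q}-\frac tp=\Big(\frac pq-t\Big)\Big(\frac1p-\frac1{q+1}\Big)\ge0.\qquad\square$$

**Definition 4.** For $1\le m\le n$ with $n\ge2$, let $\theta=m/n$. Define $\gamma(m,n)=2\tau$, where $\tau\in[1/2,1)$ solves
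$$\rho_n(\tau)=\theta\,(2\tau-1).\tag{2}$$

By Lemma 3, the solution exists and is unique. It is rational, because the equation is piecewise linear with rational coefficients. Table 1 lists some values.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $n=2$ | 4/3 | 6/5 | | | |
| $n=3$ | 3/2 | 4/3 | 16/13 | | |
| $n=4$ | 8/5 | 24/17 | 30/23 | 36/29 | |
| $n=5$ | 5/3 | 40/27 | 48/35 | 56/43 | 64/51 |

Table 1: The factor $\gamma(m,n)$.

In Sections 4 and 5 we write $\gamma=\gamma(m,n)$, $w=\gamma-1$ and $a=n-m$.

**Lemma 5.** *We have $6/5\le\gamma<2$ and $n\tau>a$. Moreover,*
$$\Gamma(\theta)-\frac1m\le\gamma\le\Gamma(\theta),\qquad\text{where }\ \Gamma(\theta)=\frac{2\theta}{W(\theta e^{2\theta})}$$
*and $W$ is the inverse of $v\mapsto ve^v$ on $[0,\infty)$.*

*Proof.* By Lemma 3, $(1-\tau)/2=\rho_2(\tau)\le\rho_n(\tau)\le2\tau-1$. Thus $\tau\ge3/5$.

The inequality $\tau>a/n$ is clear if $a/n<1/2$. Otherwise it follows from
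$$\rho_n(a/n)=\frac1n\sum_{j=a+1}^n\frac aj\ge\theta\,\frac an>\theta\Big(\frac{2a}n-1\Big).$$

Let $t\in[1/2,1]$ solve $t\ln(1/t)=\theta(2t-1)$. With $v=\theta/t$ this reads $ve^v=\theta e^{2\theta}$, so $2t=\Gamma(\theta)$. Lemma 3 gives $\rho_n(t)\le\theta(2t-1)$, whence $\tau\le t$. It also gives $\theta(2\tau-1)\ge\rho_n(t)\ge\theta(2t-1)-1/n$, which is the lower bound. $\square$

For a fixed fleet, the limit is $\Gamma(1)=2/W(e^2)\approx1.2844$. If half of the buses may be missing, it is $\Gamma(1/2)\approx1.46$.

### 4.2 Deadlines Below the Threshold

**Theorem 6.** *Let $\gamma'<\gamma(m,n)$. There is a constant $\beta>0$ such that, for all large $N$, some instance with one shelter, $N+n$ busloads, fleet range $(m,n)$ and radius at most $2n$ has no $(\gamma'C^*,\Delta)$-recoverable schedule with $\Delta<\beta N$.*

*Proof.* Put $V=n(1-\tau)$. Then $0<V<m$ by Lemma 5. The shelter has capacity $N+n$. One collection point holds $N$ busloads, whose trips have duration $V/N$ and are called small. Each of $n$ further points holds one busload.

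In the nominal scenario, the further trips have duration 0 and $m$ buses are available. In scenario $\xi_j$, for $j\in[n]$, there are $n$ buses, and $j$ of the further trips are delayed to duration
$$p_j=\min\{1,n\tau/j\}\ge\tau.$$

In each scenario, the total duration is at most the number of buses. We can put the delayed trips on different buses and then add each small trip to a least loaded bus. This shows $C^*\le1+V/N$. Fix $\gamma''\in(\gamma',\gamma)$, and let $N$ be so large that $\gamma'C^*\le\gamma''$.

Let $x$ be $(\gamma'C^*,\Delta)$-recoverable. Let $v_b$ be the total duration of the small trips of bus $b$ in $x$, and number the buses so that $v_1\le\dots\le v_n$. Since $x$ uses at most $m$ buses, $\sum_{j>a}v_j\ge V$.

In scenario $\xi_j$, two delayed trips take at least $2\tau>\gamma''$. They therefore use $j$ different buses, one of which has index at least $j$. Recovery removes at most $\Delta$ small trips from this bus, so
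$$v_j+p_j\le\gamma''+\Delta V/N.\tag{3}$$
As $n\tau>a$, we have $p_j=1$ for $j\le a$. Equation (2) then gives
$$\sum_{j>a}p_j=n\rho_n(\tau)+n\tau-a=m\gamma-V.$$
Summing (3) over the $m$ indices $j>a$ yields $\Delta\ge(\gamma-\gamma'')N/V$. $\square$

For $m=n$, the theorem also holds for the uncertainty sets used in [GDT13, (8)]. With $l$ and $B$ fixed, those consist of integer intervals for the travel times and a bound on their sum. The proof remains valid if we add scenarios in which the $n$ further durations lie in $[0,1]$ and sum to at most $n\tau$. Scaling all durations to integers and adding all integer scenarios of this kind gives a set of that form.

## 5 A Construction Without Scenario Generation

We scale time so that $C^*\le1$. A trip is *long* if its duration exceeds $1/5$, and *short* otherwise. Almost all short trips will be tied to the first $m$ buses, in a way that leaves room for any long trips that can occur.

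### 5.1 Reserving Time for Long Trips

If the short trips take total time at least $V$, then the long trips of a scenario with $B$ buses take at most $B-V$. They can also be divided into $B$ *bundles* of size at most 1, one for each bus of an optimal schedule. The next lemma reserves time $c_b$ for these bundles on bus $b$.

**Lemma 7.** *For every $V\in[0,m]$ there are $c_1,\dots,c_m\in[0,\gamma]$ with*
$$\sum_{b=1}^m(\gamma-c_b)\ge V\tag{4}$$
*and the following property. For every $B\in\{m,\dots,n\}$, any $B$ bundles with sizes in $[0,1]$ and total size at most $B-V$ can be assigned to buses $1,\dots,B$ so that each bus $b\le m$ receives at most $c_b$, and each other bus at most $\gamma$.*

*Proof.* Let $F=n-V\in[a,n]$ and $q=\min\{n,\lfloor F/\tau\rfloor\}$. Then $q\ge a$, and $F<j\tau$ for $q<j\le n$. Write $B=n-s$ with $0\le s\le a$. The bundles have total size at most $F-s$.

*Merging.* Suppose $q>s$. Start with one group per bundle, and perform steps $j=n,n-1,\dots,q+1$. Before step $j$ there are $j-s$ groups, and we merge the two smallest. The new group has size at most
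$$\frac{2(F-s)}{j-s}\le\frac{2F}{j}<\gamma.\tag{5}$$
In the end there are $q-s$ groups, each of size at most $\gamma$. The $a-s$ largest go to buses $m+1,\dots,B$. The other $q-a$ groups go to buses $1,\dots,q-a$, in nonincreasing order of size.

*The case $q=a$.* Set $c_1=F-a$ and all other $c_b=0$. Then $c_1<(a+1)\tau-a\le\tau$, and $\sum_b c_b=m-V$ gives (4). If $s<a$, merging leaves nothing for the first $m$ buses. If $s=a$, all bundles fit on bus 1.

*The case $q>a$.* Define
$$\pi_j=\Big(\frac{2(F-a)}{j-a}-1\Big)^+\quad\text{for }q<j\le n,$$
and $\pi_j=0$ for $j>n$. Set
$$c_b=\min\Big\{1,\frac F{a+b}\Big\}+\pi_{q+b}\quad\text{for }b\le q-a,$$
and $c_b=0$ for larger $b$.

We first check that the groups fit. The group on bus $b\le q-a$ has rank $p=a-s+b$. Its size $g$ therefore satisfies
$$g\le\frac{F-s}{a+b-s}.$$
If $F\le a+b$, then $g\le F/(a+b)\le c_b$. If $F>a+b$, then $c_b=1+\pi_{q+b}$, and we may assume $g>1$.

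In that case, each of the $p$ largest groups was created by a merge, in $p$ different steps. One of these steps has index $j\ge q+p$. Hence $q+b\le q+p\le n$, and (5) gives
$$1<g\le\frac{2F-2s}{q+a+b-2s}\le\frac{2F-2a}{q+b-a}=c_b.$$
For the last inequality, we subtracted $2(a-s)$ from the numerator and the denominator of a fraction greater than 1. The denominator stays positive.

It remains to bound the reserves. By Lemma 3 and (2), $1-w=2(1-\tau)\ge\rho_n(\tau)=wm/n$. For $q<j\le n$, the inequality $F<j\tau$ thus yields
$$\frac{2(F-a)}{j-a}-1\le w-\frac{(1-w)a}{j-a}\le w-\frac{(1-w)a}{m}\le w-\frac{wa}{n}=\theta w.$$
So $\pi_j\le\theta w$, and in particular $c_b\le\gamma$.

Since $F/q\ge\tau$, Lemma 3 gives $\rho_q(F/q)\le\rho_q(\tau)\le\rho_n(\tau)=\theta w$. Using $\min\{1,F/j\}=1$ for $j\le a$, we obtain
$$\sum_{b=1}^m c_b\le q\,\rho_q(F/q)+F-a+(n-q)\theta w\le mw+m-V=m\gamma-V.\qquad\square$$

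### 5.2 Rerouting Short Trips

A changed demand or capacity can force other busloads to different shelters. We bound this effect by a standard exchange argument; see [CGST86] for general results of this type.

In a *transportation problem* $(l,u,d)$, all busloads must be assigned to shelters within the capacities, at minimum total duration. Routes may be forbidden by setting $d_{ij}=\infty$. The deviation between two such problems is defined as in (1).

**Lemma 8.** *Let $(l,u,d)$ and $(l',u',d')$ be feasible transportation problems with deviation $K$, and let $y$ be optimal for the first. Then some optimal solution $y'$ of the second contains all but at most $\mu K$ of the trips of $y$, with unchanged durations.*

*Proof.* Replace every collection point whose durations differ by two copies. The old copy has the old durations and holds busloads only in the first problem. The new copy has the new durations and holds busloads only in the second. Both problems now have the same durations, and $\|l-l'\|_1+\|u-u'\|_1=K$.

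Choose an optimal $y'$ that minimizes $\|y'-y\|_1$. Draw $(y'_{ij}-y_{ij})^+$ arcs from $i$ to $j$, and $(y_{ij}-y'_{ij})^+$ arcs from $j$ to $i$. Decompose these arcs into simple cycles and simple paths, so that the number of path ends at each node equals the absolute difference of its in- and outdegree.

Let $g$ be the signed vector of one cycle or path. It is impossible that $y+g$ is feasible for the first problem and $y'-g$ for the second. Indeed, optimality of $y$ would give $g$ a nonnegative cost, so $y'-g$ would be optimal and closer to $y$.

Thus there are no cycles. Also, every path has an end at a collection point, or at a shelter $j$ whose capacity is violated by $y+g$ or by $y'-g$. Write $y(j)$ and $y'(j)$ for the loads of such a shelter. Then
$$u_j=y(j)<y'(j)\le u'_j\qquad\text{or}\qquad u'_j=y'(j)<y(j)\le u_j,$$
so at most $|u_j-u'_j|$ paths have an end at $j$. Exactly $|l_i-l'_i|$ paths have an end at collection point $i$. Hence there are at most $K$ paths.

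The trips of $y$ that are lost correspond to arcs from shelters to collection points. No such arc enters a new copy, so a simple path contains at most $\mu$ of them. $\square$

### 5.3 The Complete Algorithm

A *core* of a scenario with $B$ buses consists of $B$ bundles of long trips, each of duration at most 1. We require that they can be extended by short trips to a set that transports all busloads, respects the capacities, and has total duration at most $B$. An extension of minimum total duration is a *completion*.

Every scenario with $\mathrm{OPT}(\xi)\le1$ has a core, namely the long loaded trips of an optimal schedule. A core contains at most $4n$ trips.

---

**Algorithm 1** Construction and recovery of a schedule.

**Require:** The scenario $\hat\xi$, the fleet range $(m,n)$, a bound $k$ on the radius, and a bound $C\ge C^*$, scaled to $C=1$.

*Preparation*

1. Find a core of $\hat\xi$ and a completion $y$. Set $\kappa=\mu(k+16n)$.
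2. Set aside the $\kappa$ longest trips of $y$, or all of them if there are fewer. Let $V$ be the total duration of the rest, and take $c_1,\dots,c_m$ from Lemma 7.
3. Go through the rest in nondecreasing order of duration. Put each trip in a free round of a bus $b\le m$ whose load stays at most $\gamma-c_b$. Stop when a trip fits nowhere. The trips placed are *anchored*.

*Schedule $x^\xi$ for a scenario $\xi$ with $B$ buses*

4. Find a core of $\xi$, and a completion $y'$ close to $y$ as in Lemma 8. For $\xi=\hat\xi$, use those of Step 1.
5. Keep the anchored trips that survive in $y'$ in their buses and rounds.
6. Assign the bundles of the core by Lemma 7, using free rounds.
7. Put each remaining trip of $y'$ in a free round of a least loaded bus in $[B]$.

**Ensure:** The first-stage schedule $x=x^{\hat\xi}$, and its recovery $x^\xi$ once $\xi$ is revealed.

---

**Theorem 9.** *Let $\mathcal U$ have fleet range $(m,n)$ with $n\ge2$, and radius at most $k$. For every $C\ge C^*$, Algorithm 1 produces a schedule that is*
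$$\big(\gamma(m,n)\,C,\ \ 5\mu(k+15n)\big)\text{-recoverable.}$$

*Proof.* Fix $\xi\in\mathcal U$. The completions of a core are the optimal solutions of a transportation problem on the short routes, with the long trips subtracted from demands and capacities. The cores of $\hat\xi$ and $\xi$ contain at most $8n$ trips together. Each of them changes one demand and one capacity. The two transportation problems thus have deviation at most $k+16n$. By Lemma 8, all but at most $\kappa$ trips of $y$ survive in $y'$.

It follows that $y'$ has total duration at least $V$. The bundles of $\xi$ therefore have total duration at most $B-V$. Applied to a scenario with $m$ buses, this also shows $V\le m$, as Step 2 requires.

By Lemma 7, every bus has load at most $\gamma$ after Step 6. The total duration of all trips is at most $B$. Hence the bus chosen in Step 7 has load at most 1 before a trip is added, and at most $6/5\le\gamma$ afterwards. So $x^\xi$ is feasible and meets the deadline.

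Next we count modifications. Suppose that Step 3 stops at a trip of duration $p$. Then each of the $m$ buses has less than $p$ room left. By (4), the trips still waiting have total duration less than $mp$. Each takes at least $p$, so there are fewer than $m$ of them.

Thus at most $4n+\kappa+m$ trips of $x$ are not anchored, and at most $\kappa$ anchored trips are lost. All but at most $5n+2\kappa$ trips of $x$ therefore keep their positions in $x^\xi$. Moreover, $x^\xi$ has at most $k$ more trips than $x$. Consequently,
$$\Delta(x,x^\xi)\le2(5n+2\kappa)+k\le5\mu(k+15n).\qquad\square$$

Together, Theorems 6 and 9 show that $\gamma(m,n)$ is the smallest factor for which the recovery distance can be bounded in terms of $S$, $T$, $k$ and $n$ alone. For a fixed fleet and $k\ge n$, the order of the bound is also best possible.

**Example 10.** Take four disjoint chains, each with collection points $1,\dots,h$ and shelters $0,\dots,h$. Every point holds $k$ busloads, where $k$ is a multiple of the fleet size $n$. Within a chain, $d_{ii}=0$ and $d_{i,i-1}=1$. All other routes are prohibitively long. Nominally, shelter 0 has capacity 0 and the other shelters have capacity $k$.

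For each chain, one scenario exchanges the capacities of its shelters 0 and $h$. This forces all $hk$ busloads of that chain onto routes of duration 1. The radius is $2k$, and $C^*=hk/n$.

A first-stage schedule with evacuation time at most $2C^*$ contains at most $2hk$ trips of duration 1. Some chain has at most $hk/2$ of them. Its scenario requires at least $hk/2=\mu k/8$ modifications.

We now turn to running times. Busloads and buses are counted in unary, since a schedule lists them individually. Durations are rational numbers given in binary.

**Theorem 11.** *Given the input of Algorithm 1, the first-stage schedule and the recovery for a given scenario can be computed in polynomial time if $n$ is fixed. For arbitrary $n$ and fixed $\varepsilon>0$, they can be computed in expected polynomial time with deadline $(1+\varepsilon)\gamma C$ and the same recovery distance.*

*Proof.* Completions, including one closest to $y$, are found by minimum cost flow computations. It remains to find cores. For fixed $n$, we try all of the at most $(ST+1)^{4n}$ candidates.

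For arbitrary $n$, we run the algorithm with $C'=(1+\varepsilon)C$. We use the following result [MVV87, CGM92]. In a bipartite graph with polynomially bounded nonnegative integer weights, a perfect matching of prescribed total weight can be found in polynomial time with probability at least $1/2$, if one exists. We apply it as in [PY00].

Consider a scenario with $N$ busloads and $B$ buses, and ignore routes longer than $C$. The *class* of a long route is its duration rounded up to a multiple of $\varepsilon C/4$. The *signature* of an assignment of busloads to shelters records the number of trips in each class. It also records the total duration after each trip is rounded up to a multiple of $\varepsilon C/N$.

Call a signature good if this total is at most $BC'$, and the long trips, rounded to their classes, fit into $B$ bundles of size $C'$. There are $O(1/\varepsilon)$ classes. Hence there are polynomially many signatures, and dynamic programming finds the good ones. An optimal schedule has at most four long trips per bus, so its signature is good. Conversely, any assignment with a good signature yields a core for $C'$.

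Assignments are perfect matchings between busloads and shelter places, after capping each capacity at $N$ and adding dummy busloads of weight zero. A signature is a sum of edge vectors of constant dimension, and can be encoded as one polynomially bounded weight. We try all good signatures, and repeat until an assignment is found. $\square$

## 6 Model Extension: Unknown Radius

Algorithm 1 uses the radius. A planner may instead want one schedule whose recovery distance adapts to the deviation that actually occurs. We show that this costs strictly more time. Throughout this section, the fleet size $B\ge2$ is fixed.

We first define the relevant constant. Let
$$A(f,p)=f\ln\frac1{fp}-2f(1-p).$$
This function increases in $p$ for $p\ge1/2$. For $0<f\le p\le1$, integration gives
$$fp+\int_f^1\Big[\frac fz+\Big(\frac fz-p\Big)^+\Big]dz=f+A(f,p).\tag{6}$$

For $\sigma\in(1/2,2/3]$, consider the differential equation
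$$\varphi'(f)=\frac{\varphi\,(1+\ln(f\varphi))}{f\,(2\varphi-1)},\qquad\varphi(\sigma)=1.\tag{7}$$
In the region $1/2\le f\le\sigma$, $f/\sigma\le\varphi\le1$, we have $\varphi\ge3/4$ and $f\varphi\ge3/8>1/e$. We also have $\ln(f\varphi)+2-2\varphi\le\ln(1/2)+1/2<0$. Hence $0<\varphi'<\varphi/f$ there. As $f$ decreases from $\sigma$, the value $\varphi$ falls and $\varphi/f$ rises. The solution therefore stays in the region, exists on $[1/2,\sigma]$, and depends continuously on $\sigma$.

Differentiation shows that
$$\omega=A(f,\varphi(f))+2\int_{1/2}^f(1-\varphi(z))\,dz\tag{8}$$
does not depend on $f\in[1/2,\sigma]$. We evaluate it at $f=\sigma$. For $\sigma=\Gamma(1)/2$, we get $\omega>\sigma\ln(1/\sigma)=2\sigma-1$. For $\sigma=2/3$, we get $\omega\le\frac23\ln\frac32+\frac1{24}<2\sigma-1$.

Fix a value $\sigma$ between these two with $\omega=2\sigma-1$, and put $\gamma^\circ=2\sigma$. Then
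$$\Gamma(1)<\gamma^\circ<4/3.$$
The next theorem implies that this value is unique. Numerical integration of (7) gives $\gamma^\circ\approx1.298$; the proofs do not use this approximation.

**Theorem 12.**

1. *For every $\mathcal U$ with fixed fleet size $B$, there are a first-stage schedule $x$ and recoveries $x^\xi$ that meet the deadline $(\gamma^\circ+1/B)C^*$ and satisfy $\Delta(x,x^\xi)\le5\mu(\delta(\xi)+15B)$ for all $\xi\in\mathcal U$.*
2. *Let $\gamma'<\gamma^\circ$ and let $B$ be large enough. For every function $g:\mathbb N\to\mathbb N$, there is an instance with one shelter and $B$ buses in which the deadline $\gamma'C^*$ cannot be met with $\Delta(x,x^\xi)\le g(\delta(\xi))$ for all $\xi\in\mathcal U$.*

*Proof of 1.* Scale to $C^*=1$, and put $\gamma=\gamma^\circ+1/B$. We construct reserves that are monotone in $f=1-V/B\in[0,1]$.

Extend $\varphi$ by $\varphi(f)=2f\varphi(1/2)$ for $f<1/2$, and by $\varphi(f)=1$ for $f>\sigma$. Then $\varphi$ is nondecreasing, $\varphi(f)/f$ is nonincreasing, and $\varphi(f)\ge\min\{1,f/\sigma\}$. Define $G_f(z)=\min\{\varphi(f),f/z\}$ for $0<z\le1$. For $1/2<z\le\sigma$, define
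$$G_f(2z)=\begin{cases}(f/z-\varphi(f))^+&\text{if }f\le z,\\ 1-\varphi(z)&\text{if }f>z.\end{cases}$$
Let $G_f$ vanish beyond $2\sigma$. By the monotonicity of $\varphi$ and $\varphi(f)/f$, every value of $G_f$ is nondecreasing in $f$.

We claim that $\int G_f\le f+\omega$. For $f\in[1/2,\sigma]$, equality holds by (6) and (8). For $f<1/2$, the claim follows from $G_f=2fG_{1/2}$. For $f\ge\sigma$, the difference $\int G_f-f$ equals $f\ln(1/f)$ plus a constant, and so decreases.

Let $M_f(z)=BG_f(z)+1$ for $z\le1$, and $M_f(z)=BG_f(z)$ otherwise. For $b\in[B]$, let $c_b(f)$ be the measure of $\{z>0:M_f(z)\ge b\}$. Then $c_b(f)\le2\sigma$, each $c_b$ is nondecreasing in $f$, and
$$\sum_bc_b(f)\le\int M_f\le B(f+\omega)+1=B\gamma-V.$$

Take $B$ bundles of size at most 1 and total size at most $Bf$, where we may assume $f>0$. Merge the two smallest groups until $\lceil B\varphi(f)\rceil$ remain. For $z\le1$, at most $M_f(z)$ groups have size at least $z$. A group of size at least $2z>1$ was created when the number $j$ of groups satisfied
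$$\lceil B\varphi(f)\rceil<j\le B\min\{1,f/z\}.$$
Thus there are at most $B(\min\{1,f/z\}-\varphi(f))^+\le M_f(2z)$ such groups. It follows that the $b$-th largest group has size at most $c_b(f)$. The reserves therefore have the properties stated in Lemma 7, and the room $\gamma-c_b(1-V/B)$ on bus $b$ is nondecreasing in $V$.

Sort the $N$ trips of a nominal completion by nondecreasing duration, and let $V_h$ be the total duration of the first $h$. Put trip $h$ on a bus whose current load is at most its room for $V_{h-1}$. Such a bus exists, since these rooms sum to at least $V_{h-1}$. Let $X_h$ consist of the first $h$ trips, except the last of them on each bus. Then $X_h\subseteq X_N$, and $X_h$ fits into the rooms for $V_h$.

Build $x$ by Steps 4–7, with anchored set $X_N$ and $V=V_N$. For a scenario $\xi$, put $\kappa=\mu(\delta(\xi)+16B)$ and $h=(N-\kappa)^+$, and use $X_h$ and $V_h$ instead. At most $\kappa+B$ short trips lie outside $X_h$. The proof of Theorem 9 now gives the deadline and the recovery distance. $\square$

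*Proof of 2.* We may assume that $g$ is positive and nondecreasing. Choose $B$ so large that
$$\gamma'':=\gamma'(1+1/B)+1/B<\gamma^\circ-2/B.$$
Let $1/2=f_0<f_1<\dots<f_B=\sigma$ be equally spaced, and put $f_{B+1}=1$.

The shelter can take all busloads. For $t\in[B]$, *layer* $t$ is a collection point with $N_t$ busloads of total duration $B(f_{t+1}-f_t)$. There are $B$ further points, each with one busload of nominal duration 0. In scenario $(t,j)$, where $t,j\in[B]$, the layers before $t$ have no evacuees, and $j$ further trips are delayed to $\min\{1,Bf_t/j\}$.

This scenario has deviation at most $k_t=N_1+\dots+N_{t-1}+2B$. Choose successively $N_t=B^2g(k_t)$. Then any $g(k_t)$ trips from layers $t,\dots,B$ take at most $1/B$ together. As in Theorem 6, we obtain $C^*\le1+1/B$.

Suppose that a schedule $x$ with the stated recoveries exists. Let $c_b(t)$ be $\gamma''$ minus the duration of the trips from layers $t,\dots,B$ on bus $b$ in $x$. Then $0\le c_b(t)<2\sigma<3/2$, and the delayed trips of scenario $(t,j)$ fit into these reserves. Let $G_t(z)$ be the fraction of buses with $c_b(t)\ge z$. It is nondecreasing in $t$, and
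$$\int_0^2G_t(z)\,dz\le\gamma''-1+f_t<f_t+\omega-2/B.\tag{9}$$

A bus takes at most two delayed trips. Using $j=\lfloor Bf_t/z\rfloor$, we get
$$G_t(z)+G_t(2z)\ge\lfloor Bf_t/z\rfloor/B\qquad\text{for }z\in[f_t,1].\tag{10}$$
Put $p_t=G_t(f_t)$. Since $G_B(2\sigma)=0$, (10) gives $p_B=1=\varphi(f_B)$. Let $t$ be the first index with $p_t\ge\varphi(f_t)$, and write $f=f_t$ and $p=p_t$. We bound the integral in (9) in three parts.

First, $\int_0^fG_t\ge fp$.

Second, for $z\in[f,1]$ we have $G_t(z)\le p$. Thus (10) gives $G_t(2z)\ge(f/z-p)^+-1/B$, and
$$\int_f^1G_t+\int_{2f}^2G_t=\int_f^1\big[G_t(z)+2G_t(2z)\big]dz\ge\int_f^1\Big[\frac fz+\Big(\frac fz-p\Big)^+\Big]dz-\frac1B.$$

Third, let $1\le s<t$ and $z\in(f_{s-1},f_s]$. By (10) and the choice of $t$,
$$G_t(2z)\ge G_s(2f_s)\ge1-p_s>1-\varphi(f_s).$$
Since $\varphi$ increases and the grid spacing is at most $1/(6B)$,
$$\int_1^{2f}G_t\ge2\int_{f_1}^f(1-\varphi)\ge2\int_{1/2}^f(1-\varphi)-\frac1B.$$

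Add the three parts, and use (6), the inequality $A(f,p)\ge A(f,\varphi(f))$, and (8). This gives $\int_0^2G_t\ge f+\omega-2/B$, contradicting (9). $\square$

## 7 Conclusion and Further Research

For a common deadline and an uncertainty set of bounded radius, the two criteria of robust bus evacuation are separated by a sharp threshold. At $\gamma(m,n)$ times the perfect-information deadline, a recovery distance independent of the number of evacuees always suffices. Below it, a constant fraction of all trips may have to change. The threshold depends only on the fleet range. Capacitated shelters increase the recovery distance, but they cost no additional time.

Several questions remain. What is the exact trade-off if the nominal evacuation time has its own, tighter bound? What is the threshold if the scenario determines which buses fail? Does $\gamma^\circ$ remain the right factor when a schedule is revised repeatedly? Finally, the constants in our recovery distance are too large to be informative for instances as small as those in [GDT13]. It would be useful to test whether the reserves of Lemma 7 give good starting solutions for scenario generation on such instances.
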